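# The Complexity of Belief Propagation Fixed Points: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of belief propagation (BP) are the stationary points of the Bethe free energy $\mathcal F$. One always exists and several algorithms converge to one, but the cost of finding one has not been determined. We determine it for binary pairwise models with maximum degree $\Delta\ge3$ and edge weights bounded by $W$. Let $W_c=2\log\frac{\Delta}{\Delta-2}$, the value at which the standard convergence condition for BP stops applying. For $W\le W_c$, a fixed point can be computed to exponential accuracy in polynomial time. For every $W>W_c$, the same task is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Hardness persists at low accuracy: for every $\alpha>0$, it is CLS-hard to estimate the beliefs of any fixed point to within $n^{-\alpha}$, where $n$ is the number of variables. If weights may grow with $n$, it is CLS-hard to improve by a constant on the trivial estimate $1/2$. The main tool is a simulation theorem showing that weakly coupled critical models reproduce the stationarity equations of arbitrary quartic polynomials.

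## 1 INTRODUCTION

The Bethe approximation replaces inference in a Markov random field by the optimization of a function $\mathcal F$ of local marginals. Its stationary points are exactly the fixed points of loopy BP (Yedidia et al., 2001). This leads to three computational problems, each with an accuracy parameter $\epsilon$:

1. OPTIMUM: estimate $\log Z_B=-\min\mathcal F$ to within $\epsilon$.
2. MESSAGES: find messages that satisfy every BP equation to within $\epsilon$.
3. BELIEFS: estimate all singleton beliefs of some exact fixed point to within $\epsilon$.

Weller and Jebara (2014) gave a fully polynomial-time approximation scheme for the first problem on attractive binary pairwise models. For general models, they suggest in a footnote that it is at least PPAD- or PLS-hard, because it requires a fixed point and moreover the best one. This raises the question of how hard it is to find any fixed point at all.

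That question concerns the methods used in practice. BP with any schedule or damping aims only at a fixed point, as do convergent alternatives such as CCCP (Yuille, 2002) and UPS (Teh and Welling, 2002). When interactions are weak, BP is a contraction (Ihler et al., 2005; Mooij and Kappen, 2007). For bounded degrees and potentials, Shin (2012) solves MESSAGES in time polynomial in $n$ and $1/\epsilon$. His guarantee neither gives high accuracy efficiently nor places the output near a true fixed point. We show that both limitations are inherent as soon as the weights exceed the contraction threshold.

### 1.1 Contribution and Summary

Let $\mathcal C(\Delta,W)$ be the binary pairwise models with rational parameters, maximum degree at most $\Delta$, edge weights $|W_{ij}|\le W$ and singleton potentials $|\theta_i|\le1$ (see §2.1). The accuracy $\epsilon$ is given in binary.

**Theorem 1.** *Fix $\Delta\ge3$ and $W>0$, and let $W_c=2\log\frac{\Delta}{\Delta-2}$. On $\mathcal C(\Delta,W)$:*

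*(a) If $W\le W_c$, then MESSAGES and BELIEFS are solvable in time polynomial in the input length and $\log(1/\epsilon)$.*

*(b) If $W>W_c$, then MESSAGES is CLS-complete.*

*(c) If $W>W_c$, then for every fixed $\alpha>0$, BELIEFS with $\epsilon=n^{-\alpha}$ is CLS-hard.*

**Theorem 2.** *For every fixed $\alpha\in(0,\frac12)$, BELIEFS with $\epsilon=\frac12-\alpha$ is CLS-hard on models of maximum degree 3 with $|W_{ij}|\le n$.*

Part (a) and membership in CLS follow from standard arguments, given in the Appendix. The hardness results are the contribution. Unless all of CLS is solvable in polynomial time, they show that no algorithm extends BP's fast convergence to any larger weight bound. Part (b) also shows that MESSAGES is neither PPAD-hard nor PLS-hard, unless one of those classes contains the other.

In §2 we set up notation. In §3 we prove the simulation theorem. We apply it to MESSAGES in §4 and to BELIEFS in §5, and discuss open questions in §6.

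#### 1.1.1 Structure of the overall reduction

Input: a quadratic program over a box.

1. Replace the box constraints by a quartic penalty that performs repeated squaring (§4).
2. Replace that quartic by one whose only non-quadratic terms are positive fourth powers of single variables (§3.3).
3. Represent each variable by a small model at its critical point, and join these models by weak edges (§3.1, §3.2).
4. For BELIEFS, attach amplifiers that turn exponentially small signals into polynomially small ones (§5).

The solver may return any fixed point, including an unstable one. Each step must therefore exclude all spurious solutions.

### 1.2 Related work

CLS was introduced by Daskalakis and Papadimitriou (2011). Fearnley et al. (2021) proved that it equals $\mathrm{PPAD}\cap\mathrm{PLS}$, and it is intractable under cryptographic assumptions (Hubáček and Yogev, 2017). We reduce from a problem shown complete by Fearnley et al. (2024). The distinction between MESSAGES and BELIEFS is that between weak and strong approximation of fixed points (Etessami and Yannakakis, 2010).

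The value $W_c$ is the tree uniqueness threshold, beyond which approximating the true partition function of repulsive models is hard (Sly and Sun, 2012). That result does not address our problem, since its zero-field instances have an obvious fixed point. For attractive models whose fields all have the same sign, BP quickly approaches the global Bethe optimum (Koehler, 2019). Watanabe (2026a,b) studies the number and structure of fixed points. We know of no earlier hardness result for finding an arbitrary one.

Obtaining quartic variables from near-critical Ising blocks is an idea of Simon and Griffiths (1973), who used it for Gibbs measures. Our analysis of a single block is a Lyapunov–Schmidt reduction. Encoding arithmetic by sums of squared residuals is standard.

## 2 NOTATION & PRELIMINARIES

### 2.1 Input model specification

We use the input format of Weller and Jebara (2014): for $x\in\{0,1\}^n$, the probability of $x$ is proportional to
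$$\exp\Big(\sum_i\theta_ix_i+\sum_{(i,j)\in\mathcal E}\tfrac{W_{ij}}2\,\mathbf 1[x_i=x_j]\Big).$$
We call $J_{ij}=W_{ij}/4$ a *coupling* and $h_i=\theta_i/2$ a *field*. Then $W>W_c$ is equivalent to $(\Delta-1)\tanh(W/4)>1$. Let
$$f_J(y)=\operatorname{atanh}(\tanh J\,\tanh y).$$
For real arguments, $|f_J|\le|J|$, $|f_J'|\le\tanh|J|$ and $|\partial f_J/\partial J|\le1$.

Real messages $\nu$ form an *$\epsilon$-fixed point* if, on every directed edge,
$$\Big|\nu_{i\to j}-f_{J_{ij}}\Big(h_i+\sum_{k\in\mathsf N(i)\setminus j}\nu_{k\to i}\Big)\Big|\le\epsilon .$$
Their *magnetizations* are $m_i=\tanh(h_i+\sum_k\nu_{k\to i})$, and their beliefs are $q_i=(1+m_i)/2$.

Changing all couplings and fields by at most $\epsilon'$ changes each residual by at most $2\epsilon'$. We may therefore construct models with real parameters, computable to $b$ bits in time polynomial in $b$ and the input length, and round them at the end.

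All norms are maximum norms. In §§3–5 we fix $\Delta$ and $W>W_c$, and constants may depend on them.

### 2.2 Quadratic programs

A *KKT point* of a quadratic polynomial $p$ on $[-1,1]^d$ is a point of the box at which $\partial_ip=0$ when $|x_i|<1$, and $x_i\partial_ip\le0$ when $|x_i|=1$.

**Theorem 3** (Fearnley et al., 2024, after rescaling)**.** *Finding a KKT point on $[-1,1]^d$ of a quadratic polynomial with integer coefficients is CLS-complete.*

Call a *pattern* $\pi\in\{-1,0,1\}^d$ *$\gamma$-feasible* if some $x$ with $\|x\|\le1+\gamma$ satisfies

- $|\partial_ip(x)|\le\gamma$ whenever $\pi_i=0$;
- $\pi_ix_i\ge1-\gamma$ and $\pi_i\partial_ip(x)\le\gamma$ whenever $\pi_i\ne0$.

The least such $\gamma\ge0$ is the value of a linear program of polynomial bit size. Hence it is either zero or greater than some $\gamma_0=2^{-\mathrm{poly}}$ independent of $\pi$. From a $\gamma_0$-feasible pattern, linear programming therefore recovers an exact KKT point.

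### 2.3 Perturbing a nondegenerate solution

We use the following form of the implicit function theorem, proved in the Appendix.

**Lemma 4.** *Let $A\ge32$. Let $G_0,G$ be holomorphic maps to $\mathbb C^d$ on the ball $\|w-w_0\|\le1/A$ in $\mathbb C^d$. Suppose that*
$$G_0(w_0)=0,\qquad\|G_0\|\le A,\qquad\|G_0'(w_0)^{-1}\|\le A,\qquad\|G-G_0\|\le\zeta\le A^{-7}.$$
*Then $G$ has a unique zero $w^*$ within $A^{-5}$ of $w_0$. It satisfies $\|w^*-w_0\|\le2A\zeta$, and $\|w-w^*\|\le2A\|G(w)\|$ whenever $\|w-w_0\|\le A^{-5}$.*

*The zero is the limit of an explicit contraction. It depends holomorphically on any holomorphic parameters, and is real for real data.*

## 3 SIMULATING POLYNOMIALS AT CRITICALITY

### 3.1 A critical block

Take a connected $\Delta$-regular graph and subdivide one edge by a new vertex $r$, the *root*. Let $B$ be the non-backtracking matrix of the result, so that
$$(B\nu)_{i\to j}=\sum_{k\in\mathsf N(i)\setminus j}\nu_{k\to i}.$$
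This matrix is irreducible, since the graph is connected, has minimum degree 2 and is not a cycle (Kotani and Sunada, 2000).

If the graph has $m$ edges and degrees $d_v$, the spectral radius of $B$ is at least $\prod_v(d_v-1)^{d_v/2m}=(\Delta-1)^{1-1/m}$ (Alon et al., 2002). Since $W>W_c$, we can fix one such graph whose spectral radius $1/\tau$ satisfies $\tau<\tanh(W/4)$.

Give every edge the coupling $J_0=\operatorname{atanh}\tau$, and write $f=f_{J_0}$. The resulting *block* has a single field $\eta$, placed at $r$, which is its *input*. Its *output* $t$ is the sum of the two messages entering $r$.

**Lemma 5.** *There are constants $a,\epsilon_0>0$ and a function $H(t)=at^3+O(t^5)$, holomorphic near 0, with the following property. If $|\eta|,\epsilon\le\epsilon_0$, then every $\epsilon$-fixed point of the block satisfies*
$$|\eta-H(t)|=O(\epsilon),\qquad|H(t)|\ge a|t|^3/2 .$$

*Proof.* Let $\chi$ and $\chi'$ indicate the directed edges leaving and entering $r$. Let $\psi,\phi>0$ be left and right Perron vectors of $B$, with $\chi'\cdot\phi=1$. Consider
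$$(\nu,\eta)\mapsto\big(\nu-f(B\nu+\eta\chi),\ \chi'\cdot\nu\big),$$
which returns the residual and the output.

The derivative of this map at 0 is injective. Indeed, if $\nu-\tau B\nu-\tau\eta\chi=0$, multiplying by $\psi$ gives $\eta=0$. Then $\nu$ is a multiple of $\phi$, and $\chi'\cdot\nu=0$ gives $\nu=0$. So near 0, $(\nu,\eta)$ is an odd holomorphic function of the residual and $t$. Let $H(t)$ be $\eta$ at zero residual.

At zero residual, $\nu=t\phi+O(t^3)$ and $\eta=O(t^3)$. Using $f(y)=\tau y-\frac13\tau(1-\tau^2)y^3+O(y^5)$ and multiplying the BP equations by $\psi$ gives
$$H(t)\,(\psi\cdot\chi)=\frac{1-\tau^2}{3\tau^3}\Big(\sum_e\psi_e\phi_e^3\Big)t^3+O(t^5).$$
Thus $a>0$, and both conclusions hold near 0.

It remains to exclude distant solutions. Suppose $\nu\ne0$ is an exact fixed point with $\eta=0$. Since $|f(y)|<\tau|y|$ for $y\ne0$, we have $|\nu|\le\tau B|\nu|$ entrywise, strictly in some entry. Multiplying by $\psi$ gives a contradiction. Messages are bounded by $J_0+\epsilon$, so by compactness all $\epsilon$-fixed points are near 0 once $\eta$ and $\epsilon$ are small. ∎

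### 3.2 Wiring blocks together

We say that a polynomial of degree at most 4 has *scale* $D\ge2$ if

- it has at most $D$ variables, each occurring in at most $\log D$ monomials;
- its coefficients have absolute value at most $D$;
- its nonzero coefficients of degree 3 or 4 have absolute value at least $1/D$.

We write $X\lesssim Y$, or $X=O^*(Y)$, for $|X|\le D^{O(1)}Y$.

We first treat polynomials of the form
$$V(u)=\tfrac14\sum_id_iu_i^4+\tfrac12u^TMu+b\cdot u,\qquad d_i>0,\quad M=M^T. \tag{1}$$
We allow an additional linear term $c\cdot u$ with $\|c\|\le1$. Let $V$ have scale $D$, put $\alpha_i=d_i^{1/4}$, and let $\delta>0$ be small. Build a model as follows.

- For each $i$, take a block. Attach to its root a path of $K=O(\log D)$ edges with coupling $J_0$. The leaf $v_i$ of this path is the *port* of $i$.
- Give $v_i$ the field $h_i=-\sigma_i(b_i+c_i)$, where $\sigma_i=a\delta^3/(\alpha_i\tau^K)$. All other fields are zero.
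- For each $M_{ij}\ne0$ with $i\le j$, add a *weak edge* between interior vertices of paths $i$ and $j$. If these are at depths $k$ and $k'$, its coupling is $-a\delta^2M_{ij}/(\alpha_i\alpha_j\tau^{k+k'})$, halved when $i=j$.

Each interior vertex is used for at most one weak edge, and the endpoints are nonadjacent when $i=j$. Roots and path vertices have degree at most 3. Put $s_i=\tau^K\alpha_i\delta$.

**Lemma 6.** *There are a constant $C$ and a radius $10\le R\le D^{O(1)}$ such that the following holds for $\delta\le D^{-C}$. There is a map $e(u,c)$, holomorphic for $\|u\|\le R$, $\|c\|\le1$ and real for real arguments, with $\|e\|\lesssim\delta^2$. Every $\epsilon$-fixed point with $\epsilon\le\delta^5$ determines a real $u$ with $\|u\|\le R$ and*
$$\|\nabla V(u)+c+e(u,c)\|\lesssim\epsilon/\delta^3,\qquad|m_{v_i}/s_i-u_i|\lesssim\delta^2 .$$

*Proof.* Regard the block outputs $t=(t_i)$ as given, and let $y$ collect the messages on path edges and weak edges. Use the maximum norm in which weak messages carry weight $4/(1-\tau)$.

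A path message depends on at most one other path message and one weak message, with derivative at most $\tau$. A weak message has derivatives $O^*(\delta^2)$. The update of $y$ is therefore a contraction with a constant rate below 1. This holds globally over the reals, and on a fixed complex neighborhood of 0.

Its fixed point $y^*(t,h)$ is holomorphic near 0 and has norm $O(\|t\|+\|h\|)$. Any $\epsilon$-fixed point has $\|y-y^*\|=O(\epsilon)$. Let $\eta_i^*$ be the component of $y^*$ that enters root $i$.

Weak messages in $y^*$ are $O^*(\delta^2(\|t\|+\delta^3))$. Messages directed toward a root depend only on weak messages and the port field. Hence
$$|\eta^*_i|\lesssim\delta^3+\delta^2\|t\|. \tag{2}$$
At an $\epsilon$-fixed point $t$ is bounded by a constant, so Lemma 5 applies to every block. With (2) it gives $\|t\|^3\lesssim\delta^3+\delta^2\|t\|$, and thus $\|t\|\lesssim\delta$. Define $u_i=t_i/(\alpha_i\delta)$, and choose $R$ to bound $\|u\|$.

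Now let $u$ be any complex vector with $\|u\|\le R$. Expanding $f$ along the paths gives three estimates in turn.

- The message sent away from the root into depth $k'$ of path $j$ is $\tau^{k'}t_j+O^*(\delta^3)$.
- A weak edge with coupling $J$ at that vertex transmits $J\tau^{k'}t_j+O^*(\delta^5)$.
- Summing over the weak messages entering path $i$, with $k$ the depth of entry,
$$\eta_i^*=\tau^Kh_i+\sum J\tau^{k+k'}t_j+O^*(\delta^5)=-\frac{a\delta^3}{\alpha_i}(Mu+b+c)_i+O^*(\delta^5).$$

A diagonal edge appears twice in the last sum, which accounts for the halving. Define $e$ by
$$\frac{\alpha_i}{a\delta^3}\big(H(\alpha_i\delta u_i)-\eta_i^*\big)=\partial_iV(u)+c_i+e_i(u,c).$$
Then $\|e\|\lesssim\delta^2$. At an $\epsilon$-fixed point, the left side is $O^*(\epsilon/\delta^3)$ by Lemma 5. Finally, $m_{v_i}=\tau^Kt_i+O^*(\delta^3)$. ∎

### 3.3 General quartic polynomials

The fourth powers in (1) all have positive coefficients. We obtain negative ones by eliminating auxiliary variables. Negative terms could create distant stationary points, so we also build a confining term that vanishes to higher order.

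Let $g$ be the inverse of $t\mapsto t^3+15t$. For $k\in\{0,1,2\}$, put $b_k=k^3+15k$ and
$$R_k(y)=\frac{2y}{3k^2+15}-g(y+b_k)-g(y-b_k).$$

**Lemma 7.** *Each $R_k$ is odd and holomorphic near 0, and $|R_k(y)|\le|y|$ for real $y$. We have $R_k(y)=\lambda_ky^3+O(|y|^5)$ with $\lambda_0>0=\lambda_1>\lambda_2$. Moreover, for some $c_0>0$ and all real $y$,*
$$yR_1(y)\ge c_0\min(y^6,y^2).$$

*Proof.* The function $g$ is odd and real analytic, with $0<g'\le1/15$. Implicit differentiation gives $g'''(b_k)=90(k^2-1)/(3k^2+15)^5$, and $\lambda_k=-g'''(b_k)/3$. This proves all but the last claim.

For $y>0$, write $g(16\pm y)=s\pm d$ with $d>0$. Adding and subtracting the defining equations gives
$$s^3+3sd^2+15s=16,\qquad y=d(18+X),\quad\text{where }X=3s^2+d^2-3 .$$
The first equation implies $0<s<1$ and
$$d^2=\frac{(1-s)(s^2+s+16)}{3s},\qquad X=\frac{8(1-s)^2(s+2)}{3s}.$$
Hence $R_1(y)=y/9-2d=dX/9>0$.

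As $y\to0$, we have $d\sim y/18$ and $1-s\sim d^2/6$, so $R_1(y)/y^5$ has a positive limit. As $y\to\infty$, $R_1(y)/y\to1/9$. The claim follows by continuity. ∎

**Theorem 8** (Simulation)**.** *Let $U(z)$ be a rational polynomial of degree at most 4 and scale $D$. Let $w_i\in[1,D]$ be weights, and let $\kappa\in(0,1)$. For some $\Omega=(D/\kappa)^{O(1)}$, there are models $\mathcal M(c)$, $\|c\|\le1$, obeying the bounds of $\mathcal C(\Delta,W)$, with the following properties.*

*Each variable $z_i$ has a port $v_i$ of degree one and numbers $s_i,\sigma_i\in[1/\Omega,1]$. The parameter $c_i$ enters only by adding $-\sigma_ic_i$ to the field at $v_i$.*

*There is a map $e(z,c)$, holomorphic for $\|z\|\le3$, $\|c\|\le1$ and real for real arguments, with $\|e\|\le\kappa$. Every $\epsilon$-fixed point of $\mathcal M(c)$ with $\epsilon\le1/\Omega$ determines a real $z$ such that*

*(i) $|m_{v_i}/s_i-z_i|\le\kappa$ for all $i$;*

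*(ii) $\sum_iw_iz_i\big(\partial_iU(z)+c_i\big)\le\kappa(1+\|z\|)$;*

*(iii) if $\|z\|\le3$, then $\|\nabla U(z)+c+e(z,c)\|\le\Omega\epsilon$.*

*The model and the map $e$ can be computed to $b$ bits in time polynomial in $b$, $\log(D/\kappa)$ and the description length of $U$.*

Conclusion (ii) needs no bound on $z$. In both applications, we use it to establish the hypothesis of (iii).

*Proof.* **Construction.** Apply the identity
$$192\,y_1y_2y_3y_4=\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,(\varepsilon_1y_1+\varepsilon_2y_2+\varepsilon_3y_3+y_4)^4$$
to each monomial of degree 3 or 4, with $y_4=1$ in degree 3. This gives $U=Q+\sum_ja_j\ell_j^4$. Here $Q$ is quadratic, each $\ell_j$ is affine in at most four variables, and $|\ell_j(z)|\le4\max(1,\|z\|)$.

Fix a large $\omega$. For $A>0$, the *gadget* $(k,\ell,A)$ has two new variables $t_\pm$ and is the polynomial
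$$A\omega^4\Big[\frac{(\ell/\omega)^2}{3k^2+15}+\sum_\pm\Big(\tfrac14t_\pm^4+\tfrac{15}2t_\pm^2-t_\pm(\ell/\omega\pm b_k)\Big)\Big].$$
For fixed real $z$, its unique stationary point in the new variables is
$$t_\pm=g(\ell/\omega\pm b_k). \tag{3}$$
At that point its gradient in $z$ is $A\omega^3R_k(\ell/\omega)\nabla\ell$.

Let $V$ be the sum of $Q(z)+\frac14\omega^{-2}\sum_iz_i^4$ and the following gadgets:

- $(k,\ell_j,4a_j/\lambda_k)$ for each $j$, with $k=0$ if $a_j>0$ and $k=2$ if $a_j<0$;
- the confining gadget $(1,z_i,A_0)$ for each $i$.

We take $A_0$ to be a sufficiently large power of $D$, and then $\omega$ a sufficiently large power of $D/\kappa$. The polynomial $V$ has the form (1) and scale $(D/\kappa)^{O(1)}$. Apply Lemma 6 to it, with $c$ supported on the variables $z$ and with $\delta$ a sufficiently large power of $\kappa/D$. This defines $\mathcal M(c)$ and gives (i).

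**Global control.** Let $G(z)$ be $\nabla_zV$ after substituting (3). At an $\epsilon$-fixed point, Lemma 6 makes $\|\nabla V+c\|$ smaller than any prescribed power of $\kappa/D$. Since $t^3+15t$ has derivative at least 15, the same is true of the errors in (3), and hence of $\|G(z)+c\|$.

The constants hidden below do not depend on $A_0$ or $\omega$. Suppose that $\|z\|\ge\omega$, and take a largest coordinate $z_i$. Its confining gadget contributes at least $c_0A_0\omega^2\|z\|$ to $\operatorname{sign}(z_i)G_i$, and the term $\omega^{-2}z_i^3$ has the same sign. All other terms are $O^*(\omega^2\|z\|)$. For large $A_0$ this gives $|G_i|>2$, a contradiction.

Thus $\|z\|<\omega$. By Lemma 7, $G=\nabla U+G^{(1)}+G^{(2)}$, where
$$z_iG^{(1)}_i\ge c_0A_0\omega^{-2}z_i^6,\qquad\|G^{(2)}\|\lesssim\omega^{-2}\max(1,\|z\|)^5 .$$
For large $A_0$, the sum $\sum_iw_iz_i(G^{(1)}_i+G^{(2)}_i)$ is nonnegative when $\|z\|\ge1$. When $\|z\|<1$, it is at least $-D^{O(1)}\omega^{-2}$. Together with the bound on $\|G+c\|$, this proves (ii).

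**Local equations.** Let $z$ be complex with $\|z\|\le3$. In the system of Lemma 6, divide the equations for each pair $t_\pm$ by $A\omega^4$. They are then small holomorphic perturbations of $t_\pm^3+15t_\pm=\ell/\omega\pm b_k$. Lemma 4 gives a holomorphic solution $t^*(z,c)$ near (3).

Substitute $t^*$ into the equations for $z$, and write the result as $\nabla U+c+e(z,c)$. On this domain $\|G-\nabla U\|\lesssim A_0\omega^{-2}$, so $\|e\|\le\kappa$ for our choices of $\omega$ and $\delta$.

At an $\epsilon$-fixed point with $\|z\|\le3$, the variables $t_\pm$ lie in the uniqueness ball of Lemma 4. They are therefore within $(D/\kappa)^{O(1)}\epsilon$ of $t^*$, which proves (iii).

Every implicit function used is the limit of an explicit contraction, and $\tau$ and $a$ are fixed algebraic numbers. This gives the stated running time. ∎

## 4 HARDNESS OF FINDING MESSAGES

Let $p$ be an instance of Theorem 3. Choose an integer $P\ge1$ of polynomial bit length with $\sum_i|\partial_ip(x)|\le P\max(1,\|x\|)$, and let $\gamma=\min(\gamma_0/3,1/10)$. Put
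$$\rho=\frac{\gamma^2}{8(P+1)\,500^L},\qquad\Lambda=\frac{P+1}{\rho^2},\qquad\kappa=\frac{\gamma}{2\cdot4^{L+1}},$$
where $L\ge1$ is chosen so that $(1-\gamma)^{2^L}\le\rho$. The left side of this condition decays doubly exponentially in $L$, so a polynomially bounded $L$ suffices.

Introduce variables $z_{i,k}$ for $0\le k\le L$, with $z_{i,0}=x_i$. Define
$$r_{i,k}=z_{i,k}-z_{i,k-1}^2,\qquad S=\sum_i\Big(\sum_{k=1}^Lr_{i,k}^2+z_{i,L}^4\Big),\qquad U=p(x)+\Lambda S .$$
Apply Theorem 8 with $c=0$, weights $w_{i,k}=2^k$ and scale $D=2^{\mathrm{poly}}$. Call the resulting model $\mathcal M_p$, and put $\epsilon_p=\kappa/\Omega$. Both have polynomial size.

**Lemma 9.** *At every $\epsilon_p$-fixed point of $\mathcal M_p$, the vector $x$ satisfies, for each $i$,*
$$|x_i|\le1+\gamma,\qquad\operatorname{sign}(x_i)\,\partial_ip(x)\le\gamma .$$
*If $|x_i|\le1-\gamma$, then also $|\partial_ip(x)|\le\gamma$.*

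*Proof.* Let $Y=1+S^{1/4}$. We have $|z_{i,L}|\le Y$. If $|z_{i,k}|\le Y$, then $z_{i,k-1}^2\le Y+S^{1/2}\le Y^2$. Hence $\|z\|\le Y$.

With the chosen weights, $r_{i,k}$ is homogeneous of degree $2^k$. Euler's identity and Theorem 8(ii) give
$$4\Lambda S-PY^2\le2\kappa Y\le Y^2 .$$
Thus $4S\le\rho^2(1+S^{1/4})^2$. This excludes $S\ge1$ and then gives $S\le\rho^2$. So $|r_{i,k}|\le\rho$ and $\|z\|\le1+\gamma$. Theorem 8(iii) now gives $\|\nabla U\|\le2\kappa$.

Fix $i$ and omit it from the subscripts of $z$ and $r$. The partial derivatives of $U$ in $z_0$, in $z_k$ for $0<k<L$, and in $z_L$ are respectively
$$\partial_ip-4\Lambda z_0r_1,\qquad2\Lambda r_k-4\Lambda z_kr_{k+1},\qquad2\Lambda r_L+4\Lambda z_L^3 .$$
Eliminating the residuals and using $|z_k|\le2$ yields
$$\Big|\partial_ip+4\Lambda z_L^3\prod_{k=0}^{L-1}(2z_k)\Big|\le4^{L+1}\kappa=\gamma/2 . \tag{4}$$

If $|z_L|\le5^L\rho$, the product term is at most $4(P+1)500^L\rho\le\gamma/2$ in absolute value. Then $|\partial_ip|\le\gamma$, and all claims hold.

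Suppose instead that $|z_L|>5^L\rho$. If $|x_i|\le1-\gamma$, induction gives $|z_k-x_i^{2^k}|\le4^k\rho$, so $|z_L|\le(4^L+1)\rho$, a contradiction. Hence $|x_i|>1-\gamma$.

If $z_k\le0$ for some $k\ge1$, then $|z_k|\le\rho$. All later variables are then at most $2\rho$ in absolute value, again a contradiction. The product term in (4) therefore has the sign of $x_i$, which gives $\operatorname{sign}(x_i)\partial_ip\le\gamma$. ∎

By Lemma 9, a pattern is $3\gamma$-feasible provided that
$$\pi_ix_i\ge1-3\gamma\ \text{ when }\pi_i\ne0,\qquad|x_i|\le1-\gamma\ \text{ when }\pi_i=0 . \tag{5}$$

*Proof of Theorem 1(b).* Round the couplings and fields of $\mathcal M_p$ to within $\epsilon_p/4$, and request an $(\epsilon_p/2)$-fixed point. This is an $\epsilon_p$-fixed point of $\mathcal M_p$. By Theorem 8(i), we can compute $\hat x$ with $\|\hat x-x\|\le\gamma$.

Set $\pi_i=\operatorname{sign}(\hat x_i)$ if $|\hat x_i|>1-2\gamma$, and $\pi_i=0$ otherwise. Then (5) holds, and §2.2 yields a KKT point of $p$. Membership in CLS is shown in the Appendix. ∎

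## 5 HARDNESS OF ESTIMATING BELIEFS

All beliefs of $\mathcal M_p$ are exponentially close to $1/2$, so coarse estimates of them reveal nothing. We need a model that responds visibly to an exponentially small field. A bistable model would not do, since the solver could return either stable state regardless of the input. Instead we build a critical point of very high order.

### 5.1 An amplifier with bounded weights

**Theorem 10.** *There is a constant $C$ such that, for all large $N$, one can construct in time $N^{O(1)}$ a model obeying the bounds of $\mathcal C(\Delta,W)$, with a vertex $v$ of degree one, that has the following property. If a field $\eta$ with $2^{-N}\le|\eta|\le N^{-C}$ is added at $v$, then every $4^{-N}$-fixed point satisfies*
$$\operatorname{sign}(\eta)\,m_v\ge N^{-C}.$$

We apply Theorem 8 at polynomial scale, so that magnetizations are only polynomially small. The simulation error is then far larger than $\eta$. We use the parameters $c$ to cancel its first $2N-1$ Taylor coefficients.

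*Proof.* Use variables $z_1,\dots,z_{2N-1}$, and write $x=z_1$ and $z'=(z_j)_{j\ge2}$. For $j\ge2$, put $j^-=\lfloor j/2\rfloor$, $j^+=\lceil j/2\rceil$ and $r_j=z_j-z_{j^-}z_{j^+}$. All residuals vanish exactly when $z_j=x^j$ for all $j$.

This recursion has depth $O(\log N)$. As long as the variables are bounded by a constant, it magnifies errors by at most $N^{O(1)}$.

Let $\mu=N^{-C_2}$ for a sufficiently large constant $C_2$, and set
$$U_0=\sum_{j\ge2}r_j^2,\qquad U=U_0+\mu\sum_{j\ge N}z_j^2 .$$
Each variable occurs in $O(1)$ monomials, so $U$ has scale polynomial in $N$. Apply Theorem 8 with $w_j=j$ and $\kappa=\mu^2$. In Steps 1–3, exponents written $O(1)$ do not depend on $C_2$.

**Step 1: reduction to one variable.** Let $x$ and $c$ be complex, with $|x|\le1$ and $\|c\|\le\mu$. Consider components $j\ge2$ of the equation $\nabla U+c+e=0$. These differ from $\nabla_{z'}U_0=0$ by at most $8\mu$.

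At $z_j=x^j$, the Jacobian of $\nabla_{z'}U_0$ is $2T^{\mathsf T}T$, where $T=\partial r/\partial z'$ is unit triangular. By the depth bound, its inverse has norm $N^{O(1)}$. Lemma 4 gives a holomorphic solution $z(x,c)$ with
$$|z_j(x,c)-x^j|\le N^{O(1)}\mu,$$
unique within distance $N^{-O(1)}$ of $(x^j)$.

Let $\Phi(x,c)$ be the first component of $\nabla U+c+e$ at this solution. Define $\xi_1=1$ and $\xi_j=\xi_{j^-}z_{j^+}+z_{j^-}\xi_{j^+}$. Then $\xi\cdot\nabla r_j=0$ for all $j$, so $\xi\cdot\nabla U_0=0$. Since the other components vanish, $\Phi=\xi\cdot(\nabla U+c+e)$. Also $|\xi_j-jx^{j-1}|\le N^{O(1)}\mu$. Therefore
$$\Phi(x,c)=\mu\sum_{j=N}^{2N-1}2j\,x^{2j-1}+\sum_{j=1}^{2N-1}jc_jx^{j-1}+E(x,c),\qquad|E|\le N^{C_1}\mu^2, \tag{6}$$
where $E$ is holomorphic and $C_1$ does not depend on $C_2$.

**Step 2: cancellation.** Consider the map
$$c\mapsto\Big(-\tfrac1j\,[x^{j-1}]E(x,c)\Big)_{j=1}^{2N-1},$$
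where brackets denote a Taylor coefficient. By Cauchy's estimates, its values have norm at most $N^{C_1}\mu^2$. On $\|c\|\le\mu/2$ it has Lipschitz constant at most $2N^{C_1}\mu\le1/4$. It thus has a real fixed point $c^*$ with $\|c^*\|\le N^{C_1}\mu^2$.

We can compute $c^*$ to polynomially many bits by iteration. Each Taylor coefficient is obtained with exponentially small error from a discrete Fourier sum on $|x|=1/2$. Our model is $\mathcal M(c^*)$, with $v=v_1$.

At $c=c^*$, the last two terms of (6) add up to $E$ minus its Taylor polynomial of degree $2N-2$. This function vanishes to order $2N-1$, and is bounded on the unit disc by $2N^{C_1+1}\mu^2\le\mu$. By the Schwarz lemma, its absolute value is at most $\mu|x|^{2N-1}$. Consequently,
$$\mu\le\frac{\Phi(x,c^*)}{x^{2N-1}}\le5N^2\mu\le1\qquad\text{for real }0<|x|\le1 . \tag{7}$$

**Step 3: there are no other solutions.** Adding the field $\eta$ replaces $c_1^*$ by $c_1^*-\eta/\sigma_1$. Call the new vector $c$. We take $C$ large enough that $|\eta|/\sigma_1\le\mu^2$, so $\|c\|\le2N^{C_1}\mu^2$.

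Let $z$ come from a $4^{-N}$-fixed point, and put $S=\sum_{j\ge2}r_j^2+\sum_{j\ge N}z_j^2$. Since $z_j^2=z_{2j}-r_{2j}$ for $j<N$, downward induction gives $\|z\|\le1+\sqrt S$.

Each $r_j$ is homogeneous of weighted degree $j$. Euler's identity and Theorem 8(ii) give
$$2\mu S\le N^{O(1)}\mu^2\,(2+\sqrt S),$$
so $S\le N^{O(1)}\mu$. It follows that $|z_j|\le2$ and $|x|^j\le2$ for all $j$, and then that $|z_j-x^j|\le N^{O(1)}\sqrt\mu$. Taking $j=N$ shows that $|x|<1$.

Thus $z'$ lies in the uniqueness ball of Step 1. By Theorem 8(iii) and Lemma 4,
$$|\Phi(x,c)|\le\mathrm{poly}(N)\,4^{-N}.$$

**Step 4: the response.** By (6) and Cauchy's estimate, $\partial\Phi/\partial c_1\in[\frac34,\frac54]$ between $c$ and $c^*$. Suppose $\eta\ge2^{-N}$. Since $\sigma_1\le1$,
$$\Phi(x,c^*)\ge\tfrac34\,2^{-N}-\mathrm{poly}(N)\,4^{-N}\ge2^{-N-1}.$$
By (7), $x^{2N-1}\ge2^{-N-1}$, so $x\ge1/2$. Theorem 8(i) gives $m_v\ge s_1/4\ge N^{-C}$ for large $C$. The argument for negative $\eta$ is the same. ∎

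### 5.2 Reading off the pattern

*Proof of Theorem 1(c).* Start with $\mathcal M_p$, its ports $v_i$ for the variables $x_i$, and their factors $s_i$. Choose a polynomially bounded $N$ such that $\beta=2^{-N/2}$ is at most $\epsilon_p/10$ and at most $\gamma s_i/10$ for every $i$.

For each $i$ and each threshold $\vartheta=\pm(1-2\gamma)$, add a copy of the amplifier. Join its vertex $v$ to $v_i$ by an edge of coupling $\operatorname{atanh}\beta$, and add the field $-\operatorname{atanh}(\beta s_i\vartheta)$ at $v$. The port $v_i$ now has degree 3. Round all couplings and fields to within $4^{-N}/2$.

Take any exact fixed point of the rounded model. It is a $4^{-N}$-fixed point of the unrounded model. Messages on the joining edges are at most $2\beta$ in absolute value, so its restriction to $\mathcal M_p$ is an $\epsilon_p$-fixed point. Let $x$ be the associated vector.

The amplifier for $(i,\vartheta)$ receives the additional field
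$$\eta=\operatorname{atanh}(\beta m')-\operatorname{atanh}(\beta s_i\vartheta)+O(4^{-N}),$$
where $m'$ is the magnetization of $v_i$ without this joining edge. By Theorem 8(i), $|m'-s_ix_i|\le s_i\kappa+2\beta$.

We always have $|\eta|\le5\beta\le N^{-C}$. If $|x_i-\vartheta|\ge\gamma$, then $\eta$ has the sign of $x_i-\vartheta$, and $|\eta|\ge\beta^2=2^{-N}$.

Now suppose we know the beliefs to within $N^{-C}/4$. By Theorem 10, an estimate above $1/2$ at $v$ certifies $x_i>\vartheta-\gamma$. Any other estimate certifies $x_i<\vartheta+\gamma$. Set

- $\pi_i=1$ if the estimate for the upper threshold exceeds $1/2$;
- otherwise $\pi_i=-1$ if the estimate for the lower threshold is at most $1/2$;
- otherwise $\pi_i=0$.

This pattern satisfies (5), so it yields a KKT point of $p$. Finally, add polynomially many isolated variables so that $n^{-\alpha}\le N^{-C}/4$. ∎

### 5.3 Unbounded weights

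*Proof of Theorem 2.* Use the same reduction with $\Delta=3$, but let each amplifier be a triangle with couplings $J=2N$ and zero fields. Let $v$ be one of its vertices. From
$$f_J(y)=y+\tfrac12\log\frac{1+e^{-2y-2J}}{1+e^{2y-2J}}$$
and monotonicity, $f_J(y)\ge\min(y,N)-4^{-N}$ for all real $y$.

Suppose $\eta\ge2^{-N}$, and let $\nu$ be either triangle message entering $v$ at a $4^{-N}$-fixed point. Following it once around the triangle gives
$$\nu\ge\min(\nu+\eta,N)-6\cdot4^{-N}.$$
This forces $\nu\ge N-1$, so $q_v\ge1-e^{-N}$. Symmetrically, $\eta\le-2^{-N}$ forces $q_v\le e^{-N}$.

For large $N$, estimates within $\frac12-\alpha$ therefore give the same certificates as in §5.2. Pad the model so that $8N\le n$. ∎

## 6 DISCUSSION & FUTURE WORK

The condition $(\Delta-1)\tanh(W/4)<1$ arose as a sufficient condition for one particular iteration to converge. Theorem 1 shows that, in terms of degree and weight bounds, it marks the limit for every algorithm unless CLS is tractable. Beyond it, nearly stationary points of $\mathcal F$ remain easy to find (Shin, 2012), but points near stationary ones do not.

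Our results concern worst cases, and the constructions use finely tuned parameters. They also use both attractive and repulsive edges, so they do not determine the complexity of these problems for attractive models. Two further questions remain open. The first is whether BELIEFS is hard at constant accuracy for every fixed $W>W_c$. The second is whether a small random perturbation of the fields makes fixed points easy to find.

## APPENDIX: SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 4

Let $T(w)=w-G_0'(w_0)^{-1}G(w)$. On the ball of radius $1/(2A)$, Cauchy's estimate and the Schwarz lemma give
$$\|G_0'(w)-G_0'(w_0)\|\le8A^3\|w-w_0\|,\qquad\|G'-G_0'\|\le2A\zeta .$$
On the ball of radius $A^{-5}$, it follows that $\|T'\|\le8/A+2A^2\zeta\le1/2$. Also $\|T(w_0)-w_0\|\le A\zeta\le A^{-5}/2$. So $T$ is a $\frac12$-contraction of that ball into itself.

Its fixed point satisfies $\|w-w^*\|\le2\|w-T(w)\|\le2A\|G(w)\|$. The iterates converge uniformly, which gives holomorphic dependence, and they are real for real data. ∎

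### A.2 Membership in CLS

Regard $\mathcal F$ as a function of $q\in(0,1)^n$, with the pairwise marginals optimized out. In spin variables $\varsigma_i=2x_i-1$, the optimal marginal on an edge is proportional to
$$\exp(J_{ij}\varsigma_i\varsigma_j+a_{i\to j}\varsigma_i+a_{j\to i}\varsigma_j),$$
where the parameters $a$ are determined by the means $m_i=2q_i-1$.

Put $\nu_{j\to i}=f_{J_{ij}}(a_{j\to i})$, so that $\operatorname{atanh}m_i=a_{i\to j}+\nu_{j\to i}$. The derivative in $m_i$ of this edge's term in $\mathcal F$ is $a_{i\to j}$. Adding the singleton terms gives
$$\frac12\frac{\partial\mathcal F}{\partial q_i}=\operatorname{atanh}m_i-h_i-\sum_{j\in\mathsf N(i)}\nu_{j\to i}. \tag{8}$$
Since $f_J$ is 1-Lipschitz, $\nu$ is a $\|\nabla\mathcal F(q)\|$-fixed point.

By (8), there is a rational constant $q_0>0$ such that $\partial_i\mathcal F\le-1$ when $q_i\le2q_0$, and $\partial_i\mathcal F\ge1$ when $q_i\ge1-2q_0$. On the box $[q_0,1-q_0]^n$, the entries of the Hessian are bounded by a constant, and $\mathcal F$ is computable to any precision in polynomial time.

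Place a grid of spacing $\gamma$ on this box. Two points are neighbors if they differ by one step in one coordinate, and the cost of a point is $\mathcal F$ computed to within $\gamma^2$. For small $\gamma$, a local optimum is not on the boundary and has gradient $O(\gamma)$. Taking $\gamma$ to be a small multiple of $\epsilon$ shows that MESSAGES is in PLS.

The BP update is a Lipschitz, polynomial-time computable map of a cube into itself. Finding an $\epsilon$-fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010). Hence MESSAGES is in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$. ∎

### A.3 Proof of Theorem 1(a)

For $W<W_c$, BP itself is a contraction. The following argument also covers $W=W_c$. Its convexity step is of the kind studied by Watanabe and Fukumizu (2009).

Let $\varrho_{ij}$ be the correlation coefficient of the optimal pairwise marginal $\mu$ on an edge. Put $X=\sqrt{\mu_{00}\mu_{11}}$ and $Y=\sqrt{\mu_{01}\mu_{10}}$, so that $X/Y=e^{2J_{ij}}$. The covariance is $X^2-Y^2$. By Cauchy–Schwarz, both variances are at least $(X+Y)^2$. Thus
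$$|\varrho_{ij}|\le\tanh|J_{ij}|\le1/(\Delta-1).$$

Take the Hessian of $\mathcal F$ computed by Weller and Jebara (2013), and scale row and column $i$ by $\sqrt{q_i(1-q_i)}$. The diagonal entries become $1+\sum_{j\in\mathsf N(i)}\varrho_{ij}^2/(1-\varrho_{ij}^2)$, and the edge entries become $-\varrho_{ij}/(1-\varrho_{ij}^2)$. In each row, the diagonal entry minus the absolute values of the others is
$$1-\sum_{j\in\mathsf N(i)}\frac{|\varrho_{ij}|}{1+|\varrho_{ij}|}\ge0 .$$
So $\mathcal F$ is convex.

The ellipsoid method (Grötschel et al., 1988) minimizes $\mathcal F$ on the box of §A.2, to within a small multiple of $\epsilon^2$, in polynomial time. By the Hessian bound and the signs of the derivatives near the boundary, the resulting point has gradient at most $\epsilon/2$. Equation (8) then solves MESSAGES.

Finally, let $\nu$ be an $\epsilon$-fixed point with $\epsilon\le1$, let $\nu^*$ be an exact fixed point, and put $d=\|\nu-\nu^*\|$. The derivative $|f_J'|$ is even and decreases with distance from 0. With $J_c=W_c/4$, this gives
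$$d\le2f_{J_c}\big((\Delta-1)d/2\big)+\epsilon\le d-c'd^3+\epsilon$$
for a constant $c'>0$, since $d$ is bounded. Hence $d=O(\epsilon^{1/3})$. Solving MESSAGES to within a small multiple of $\epsilon^3$ therefore solves BELIEFS to within $\epsilon$. ∎
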